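\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{myalg}{Algorithm}
\newtheorem*{definition*}{Definition}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Near-Optimal Multirobot Coverage of Planar Environments\\ from a Common Depot in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the min-max multi-Traveling Salesperson Problem (mTSP), a team of robots must visit given vertices of a graph and return, so that the last robot is back as early as possible. Approximation schemes for teams of arbitrary size are known on trees, but not on the planar graphs that model floor plans.
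We give a randomized $(1+\eps)$-approximation algorithm for edge-weighted planar graphs with $n$ vertices and any number of robots, of arbitrary speeds, that share a depot. It uses no additional robots and, for fixed $\eps$, runs in quasi-polynomial time $\exp((\log n)^{O(1/\eps^2)})$.
The result holds for every class of graphs that excludes an apex graph as a minor. This includes buildings with any number of planar floors and a bounded number of staircases. We also obtain a quasi-polynomial scheme for identical robots with individual depots, provided that polylogarithmically many balls of radius $\opt$ cover the depots.
On apex graphs, instead, the single-depot problem is NP-hard to approximate within any factor below $5/4$. Hence, unless NP has randomized quasi-polynomial algorithms, a minor-closed class admits such a scheme for the single-depot mTSP if and only if it excludes an apex graph.
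The main idea is to cut the environment into modules in such a way that the cost of every cut can be shared among the robots that work near it.
\end{abstract}

\section{Introduction}

A team of robots that cleans or inspects a site has finished only when its last member has returned. Planning its work is a min-max \emph{multi-Traveling Salesperson Problem} (mTSP): find one tour for each of $m$ robots so that every target is visited and the longest completion time, the \emph{makespan}, is minimum. For identical robots with a common depot, the tour-splitting algorithm of Frederickson, Hecht, and Kim~\cite{FHK} has approximation factor $\frac52-\frac1m$ in any metric.

Salaris, Riva, and Amigoni~\cite{SRA} proposed to do better by using the structure of real buildings. They study \emph{modular environments}, whose modules are attached to a line through one doorway each. They obtain a factor $\frac32(1+\frac\delta2)$, where $\delta$ is the ratio between the largest covering time of a module and the length of the line. They ask about other linking structures, about modules with several doorways, and about solutions in which robots share a module. Behind these questions is a more basic one: in which environments can a large team be coordinated almost optimally?

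In this paper, we answer this question for minor-closed classes of graphs, a common depot, and randomized quasi-polynomial time. A graph is an \emph{apex graph} if the deletion of at most one vertex makes it planar. If a class excludes some apex graph, then the makespan can be approximated within $1+\eps$, whatever the number and the speeds of the robots. If the class contains all apex graphs, then any factor below $5/4$ is NP-hard to achieve. The first case includes planar graphs, and thus two-dimensional grids with arbitrary obstacles. It also includes environments made of planar modules, with a bounded number of doorways each, linked along a line, a circle, or a tree. Nothing is assumed about the size of the modules.

The difficulty lies in the objective. Standard decompositions of planar graphs increase the \emph{total} length of the tours only slightly, but the increase may fall on a few robots, and the robots with time to spare may be far away. We decompose the environment into modules of small diameter, so that each increase is small compared with the work done \emph{near the place where it occurs}. A delayed robot can then hand part of its tour to robots that pass by anyway.

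Our contributions are:
\begin{itemize}
\item a proof that, for robots with nearby depots, an apex-minor-free environment can be replaced by a modular graph of small treedepth with almost the same optimal makespan (Sections~\ref{sec:graphs} and~\ref{sec:solutions}),
\item an algorithm that finds such a graph together with the tours (Section~\ref{sec:algorithm}),
\item a randomized quasi-polynomial approximation scheme for apex-minor-free environments, for robots of arbitrary speeds with a common depot, and for identical robots whose depots lie in polylogarithmically many balls of radius $\opt$ (Section~\ref{sec:approximation}),
\item hardness results showing that neither the condition on the graph nor the condition on the depots can be dropped (Section~\ref{sec:limits}).
\end{itemize}

\section{Related Work}

In general metrics, the factor of~\cite{FHK} is $\alpha+1-\frac1m$, where $\alpha$ is the factor available for the TSP, now slightly below $3/2$~\cite{KKO}. Constant factors are also known for individual depots~\cite{Even}, a result on which multirobot forest coverage is built~\cite{Zheng}, and for robots of different speeds with a common depot~\cite{Gortz,Li}. Min-max covering problems in general metrics are hard to approximate within small constant factors~\cite{XuWen}. Our reductions are of a similarly elementary kind.

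Approximation schemes for the makespan have been obtained in more restricted settings. Becker and Paul~\cite{BP} give a polynomial-time scheme on trees for any number of robots. This is the closest result to ours, and their proof also reassigns small pieces of work among robots. Monroe and Mount~\cite{MM} treat a fixed number of robots in Euclidean space, and the case of one robot in a planar graph is classical~\cite{AGKKW}. We know of no published scheme for an unbounded number of robots in planar graphs, or even in graphs of bounded treewidth.

More is known about minimizing the total length under capacity constraints. There is a polynomial-time scheme on planar graphs for bounded capacity~\cite{BKS}, and a quasi-polynomial one on graphs of bounded treewidth for any capacity~\cite{JS}. The latter extends to all proper minor-closed classes through the embedding of Cohen-Addad, Le, Pilipczuk, and Pilipczuk~\cite{CLPP}, whose treewidth was recently made optimal by Le~\cite{Le}. These embeddings preserve each tour in expectation, which does not control the longest of many tours. Indeed, they exist for apex graphs, on which our problem is hard. We use them only inside the modules.

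Several of our tools are known. Routing through a few vertices near a balanced separator is standard in embeddings of planar and minor-free graphs~\cite{FKS,CLPP}. Lemma~\ref{lem:zones} is the network decomposition of~\cite{AP,LS}. Lemma~\ref{lem:radius} is a region-growing argument~\cite{LR,GVY,Seymour}, run on a logarithmic scale of radii. Our dynamic program counts partial tours by type, as in~\cite{JS}, and rounds their lengths geometrically, as in~\cite{Lampis}. What is new is Theorem~\ref{thm:structure}, which obtains from these tools a guarantee for every robot at once.

\section{Problem formulation}

An \emph{environment} is a connected undirected graph $G=(V,E)$ with $n$ vertices, positive rational edge lengths, and a set $T\subseteq V$ of \emph{targets}. Complete coverage is the case $T=V$. We write $d$ for the shortest-path distance and $B(U,r)=\{v: d(v,U)\le r\}$.

Robot $i\in\{1,\dots,m\}$ has a \emph{depot} $s_i\in V$ and a \emph{speed} $u_i\in[1,\sigma]$. Identical robots have $\sigma=1$. A \emph{tour} of robot $i$ is a closed walk through $s_i$, and its duration is its length divided by $u_i$. Tours may share vertices and edges.

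\begin{problem}[mTSP]
Choose one tour per robot so that every target lies on some tour and the largest duration, called the makespan, is minimum.
\end{problem}

Let $\opt$ be the optimal makespan. We assume that some target is not a depot, so that $\opt>0$. We classify instances by their \emph{spread}
\[
\kappa=\min\{\,|Z| : Z\subseteq V,\ d(s_i,Z)\le\opt \text{ for all } i\,\}.
\]
The spread is at most the number of distinct depots. It equals $1$ for a common depot, and also for arbitrary depots whenever $\opt$ is at least the radius of $G$.

A graph is \emph{$A$-minor-free} if $A$ cannot be obtained from it by deletions and contractions. Planar graphs exclude the apex graph $K_5$. An \emph{elimination forest} of a graph is a rooted forest on its vertices in which the ends of each edge of the graph are an ancestor and a descendant. The \emph{treedepth} is the least depth of such a forest. We use three published results.

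\begin{property}[{\cite[Theorem 1.1]{CLPP}}]\label{prp:embed}
Fix a graph $A$ and $\beta>0$. Given a connected $A$-minor-free graph with unit lengths and at most $N$ vertices, a randomized polynomial-time algorithm finds an edge-weighted graph $H$ of treedepth $(\log N)^{O(1)}$ and a map $\varphi:V\to V(H)$ such that, for all $x,y\in V$,
\[
d_H(\varphi(x),\varphi(y))\ge d(x,y)\quad\text{and}\quad \mathbb{E}\,[d_H(\varphi(x),\varphi(y))]\le(1+\beta)\,d(x,y).
\]
\end{property}

An elimination forest of $H$ of depth $(\log N)^{O(1)}$ can be computed in time $\exp((\log N)^{O(1)})$, by recursively removing smallest balanced separators found by exhaustive search.

\begin{property}[{\cite[Lemma 2.1]{CLPP}}]\label{prp:tw}
Fix an apex graph $A$. If every vertex of an $A$-minor-free graph is within $r\ge1$ edges of a set $Z$, then the graph has treewidth $O(r\sqrt{|Z|})$.
\end{property}

\begin{property}[\cite{LST,ST}]\label{prp:round}
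Given a fractional assignment of jobs to machines, there is an integral assignment that uses only pairs in its support, and in which the load of each machine exceeds its fractional load by at most the size of the largest job fractionally assigned to it.
\end{property}

Multi-floor buildings are usually not planar. The next lemma shows that they exclude an apex graph when the number of staircases is bounded. Lines and trees of modules have $t=1$, and circles have $t=2$.

\begin{lemma}\label{lem:buildings}
For all $q,t\ge1$ there is an apex graph $A$ with the following property. Suppose that $V$ is partitioned into sets that induce planar graphs, that each set has at most $q$ doorways (vertices with a neighbor outside the set), and that identifying each set to one vertex gives a graph of treewidth at most $t$. Then $G$ is $A$-minor-free.
\end{lemma}
\begin{proof}
Take a tree decomposition of width $t$ of the quotient graph. Replace each set by its doorways, and attach each whole set $M$ as a new leaf bag. This is a tree decomposition of $G$ in which the old bags have at most $q(t+1)$ vertices.

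Let $A_k$ be the $k\times k$ grid with a universal vertex $z$, and suppose that it is a minor of $G$. We get a tree decomposition of $A_k$ by placing each vertex in the bags that its branch set meets. The bag of $M$ contains at most $q$ vertices whose branch sets include a doorway of $M$, possibly $z$, and a set $I_M$ of other vertices. The branch sets of $I_M$ lie in $M$ and avoid the doorways, so these vertices occur in no other bag.

The branch set of $z$ meets $M$ in at most $q$ connected parts, and each branch set of $I_M$ is adjacent to one of them. Hence $A_k[I_M]$ is a subgraph of a planar graph dominated by at most $q$ vertices, and it has treewidth $O(\sqrt q)$ by Property~\ref{prp:tw}. Refining each new leaf bag accordingly shows that $A_k$ has treewidth $O(qt)$. Its treewidth is at least $k$, so $A=A_k$ works for a large enough $k$.
\end{proof}

\section{Modular Coverage of Environments}

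Fix an apex graph $A$ and $\eps\le 1/400$. In this section we consider only \emph{normal} instances, to which Section~\ref{sec:approximation} reduces the general case. In a normal instance, $G$ is connected, is $A$-minor-free, and has unit lengths. We are given a number $D\ge\opt$ and an integer $N\ge\max\{|V|,m,\sigma D\}$. All depots are within distance $D$ of some set $Z$ of at most $\kappa$ vertices, which need not be known. Put
\[
\ell=\lfloor\log_2N\rfloor+1,\qquad \beta=\eps^2/18,
\]
and let $\eta$ and then $\theta$ be the largest integer powers of two with
\[
\eta\le \frac{\eps^2}{16\ell},\qquad \theta\le\frac{\eta}{(1+\ell^2)^{1/\beta}}.
\]
Thus $1/\theta=\ell^{O(1/\eps^2)}$. The last requirement on a normal instance is $\theta D\ge2$.

The precision that we need at a vertex is proportional to its \emph{scale}
\[
h(v)=D+\min_i d(v,s_i).
\]
Clearly $|h(x)-h(y)|\le d(x,y)$. In an optimal solution,
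\begin{equation}\label{eq:scale}
h(v)\le 2u_iD\quad\text{for every vertex $v$ on the tour of robot $i$.}
\end{equation}
The scale only serves to handle different speeds. For identical robots, the reader can think of it as $D$.

\subsection{Modular Graphs}\label{sec:graphs}

We first fix a partition of the environment into small parts whose neighborhoods have little overlap.

\begin{lemma}\label{lem:zones}
In polynomial time, $V$ can be partitioned into \emph{zones} as follows. Each zone $Y$ has a power of two $h_Y$ with $h_Y\le h(v)<2h_Y$ for all $v\in Y$. Setting $\Delta_Y=\eta h_Y$,
\begin{enumerate}[label=(\roman*)]
\item the set $B(Y,\Delta_Y)$ has diameter at most $\eps^2h(x)/2$, for each of its vertices $x$;
\item every vertex belongs to $B(Y,\Delta_Y)$ for at most $3\ell$ zones $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Treat the vertices with $2^k\le h(v)<2^{k+1}$ separately for each $k$, with $\Delta=\eta2^k$. Proceed in rounds. At the start of a round, $U$ is the set of these vertices that are not yet in a zone. While $U\neq\emptyset$, take $v\in U$ and the least $j\ge0$ such that
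\[
|U\cap B(v,2\Delta(j+1))|\le2\,|U\cap B(v,2\Delta j)|.
\]
Make $U\cap B(v,2\Delta j)$ a zone, and remove $B(v,2\Delta(j+1))$ from $U$.

Each round puts at least half of the remaining vertices in zones, so there are at most $\ell$ rounds. Zones of one round are more than $2\Delta$ apart, so their $\Delta$-neighborhoods are disjoint. Minimality gives $2^j\le N$, hence each of these neighborhoods has diameter at most $4\ell\Delta\le\eps^22^k/4$.

Finally, $x\in B(Y,\Delta_Y)$ implies $h_Y/2<h(x)<4h_Y$. This gives (i). It also leaves at most three values of $h_Y$ for each $x$, which gives (ii).
\end{proof}

Put $\rho_Y=\theta h_Y$, and write $\rho_p=\rho_Y$ for $p\in Y$. Since $h_Y>D/2$, both $\rho_Y$ and $\Delta_Y$ are positive integers. The next lemma is the only place where we need the excluded minor to be an apex graph.

\begin{lemma}\label{lem:separator}
For every $R\subseteq V$ there is a set $P\subseteq V$ of at most $K=O(\sqrt\kappa\,\ell/\theta)$ vertices such that each component of $G[R\setminus\bigcup_{p\in P}B(p,\rho_p)]$ has at most $|R|/2$ vertices.
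\end{lemma}
\begin{proof}
Take a breadth-first forest of $G$ rooted at $Z$. Define depths $t_0=0$ and $t_{j+1}=t_j+\lceil\theta(D+t_j)/4\rceil$, and detach every vertex of depth $t_j$, $j\ge1$, from its parent. Call the resulting subtrees \emph{cells}. If a cell has its root $p$ at depth $t_j$, then $D+t_j\le2h(p)$, because all depots are within distance $D$ of $Z$. So every vertex of the cell is within distance $\theta(D+t_j)/4\le\theta h(p)/2\le\rho_p$ of $p$.

The numbers $D+t_j$ grow by a factor of at least $1+\theta/4$, so only $O(\ell/\theta)$ of the depths $t_j$ are below $N$. Contract each cell. In the resulting minor, every vertex is within $O(\ell/\theta)$ edges of one of the cells rooted in $Z$. By Property~\ref{prp:tw}, its treewidth is $O(\sqrt\kappa\,\ell/\theta)$.

Weight each cell by its number of vertices in $R$. Every tree decomposition has a bag whose removal leaves components of at most half the total weight. Let $P$ consist of the roots of the cells in such a bag of an optimal decomposition.
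\end{proof}

Let $P(R)$ be the lexicographically first among the smallest sets with the property in Lemma~\ref{lem:separator}. Exhaustive search finds it in time $N^{O(K)}$. Also, draw $\ell+1$ independent embeddings $(H_j,\varphi_j)$ of the whole graph $G$ using Property~\ref{prp:embed}.

\begin{definition*}[modular graph]
Starting from the \emph{region} $V$, split each region $R$ as follows. Go through the zones $Y$ that meet $P(R)$ in a fixed order. For each of them, choose an integer \emph{radius} $a$ with $\rho_Y\le a<\Delta_Y$. The vertices of $R\cap B(P(R)\cap Y,a)$ that are not yet in a module form a new \emph{module} of $R$. The components of the subgraph induced by the rest of $R$ are the child regions of $R$.

The modules partition $V$. A \emph{modular graph} $G^*$ consists of the vertices of $V$ together with:
\begin{itemize}
\item for each nonempty module $M$, a separate copy of one chosen graph $H_j$, in which $\varphi_j(v)$ is identified with $v$ for $v\in M$, and all other vertices are new;
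\item for each region $R$ and each $p\in P(R)$, a new vertex, called a \emph{doorway} of $R$, joined to every $v\in R$ by an edge of length $d(p,v)$.
\end{itemize}
\end{definition*}

The targets and the robots of $G^*$ are those of $G$, and $d^*$ denotes its distance. A modular graph is determined by the choice of a radius and an index $j$ for each module. Whatever the choices, a child region has at most half the vertices of its parent, so every vertex lies in at most $\ell$ regions.

\begin{lemma}\label{lem:host}
Every modular graph has $N^{O(1)}$ vertices and an elimination tree of depth $K\ell+\ell^{O(1)}$. For all $x,y\in V$,
\begin{equation}\label{eq:additive}
d(x,y)\le d^*(x,y)\le d(x,y)+\eps^2\big(h(x)+d(x,y)\big).
\end{equation}
\end{lemma}
\begin{proof}
There are at most $N$ nonempty modules and $N\ell$ regions, which bounds the size. To build the tree of a region $R$, arrange its doorways in a chain. Below the last one, hang the elimination forests of the copies made for the modules of $R$, and the trees of its child regions. Every vertex of $R$ is then a descendant of every doorway of $R$, as required.

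Split a path of $G^*$ from $x$ to $y$ at its vertices in $V$. Each part either passes through one doorway or stays in one copy of some $H_j$. In both cases it is at least as long as the distance in $G$ between its ends. This proves the first inequality.

For the second, take a shortest path from $x$ to $y$ in $G$, and the deepest region $R$ that contains all of it. The path lies in no child region, so it has a vertex $w$ in a module of $R$. By Lemma~\ref{lem:zones}(i), some $p\in P(R)$ has $d(w,p)\le\eps^2h(w)/2$. The route through the doorway of $p$ has length at most $d(x,y)+\eps^2h(w)$, and $h(w)\le h(x)+d(x,y)$.
\end{proof}

\subsection{Modular Solutions}\label{sec:solutions}

By~\eqref{eq:additive}, long moves cost almost the same in $G$ and in $G^*$. A tour, however, may consist of a great many short moves. In this section, we prove that all the robots can nevertheless finish almost on time.

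\begin{theorem}\label{thm:structure}
For a normal instance, with probability at least $1/2$ over the embeddings, some modular graph admits a solution of makespan at most $\opt+72\eps D$.
\end{theorem}

Fix an optimal solution in $G$. A \emph{step} is one traversal of an edge by a robot. Given a modular graph, the \emph{toll} of a step from $x$ to $y$ is $d^*(x,y)-1\ge0$. We say that robot $i$ is \emph{near} a step if there are an end $x$ of that step and an end $z$ of a step of robot $i$ with $d(x,z)\le\eps^2h(x)$.

\begin{definition*}[affordable tolls]
The tolls are \emph{affordable} if the toll of each step can be divided among the robots near it, so that each robot $i$ pays at most $\eps^2u_iD$ in total.
\end{definition*}

Notice that the tolls on a robot's own steps may be far larger than its payment. The first lemma turns the payments into actual tours.

\begin{lemma}\label{lem:rebalance}
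If the tolls are affordable, then $G^*$ admits a solution of makespan at most $\opt+72\eps D$.
\end{lemma}
\begin{proof}
We describe tours in $G^*$ as sequences of vertices of $V$, joined by shortest paths of $G^*$.

\emph{Shortening the tours.} Cut each optimal tour into consecutive \emph{windows}. A window $W$ that starts at $x$ has scale $h_W=h(x)$ and consists of $\lfloor\eps h_W\rfloor\ge\eps h_W/2$ steps, except that the last window of a tour may be shorter. By~\eqref{eq:scale}, the windows of robot $i$ satisfy
\[
\sum_Wh_W\le 2u_iD/\eps+2u_iD\le3u_iD/\eps.
\]
Let $c_W$ be the total toll of the steps in $W$, and call $W$ \emph{expensive} if $c_W>\eps^2h_W$. Each robot skips its expensive windows, moving directly from the first vertex of the window to the last. By~\eqref{eq:additive}, every window, skipped or not, now costs at most its number of steps plus $2\eps^2h_W$. So the shortened tour of robot $i$ has length at most $u_i(\opt+6\eps D)$ in $G^*$. It still visits the first vertex of each of its windows.

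\emph{The abandoned work.} An expensive window $W$ has length at most $\eps h_W+c_W$ in $G^*$. Group its vertices by the integer part of the length traveled in $G^*$ since its start, divided by $\eps h_W$. This gives at most
\begin{equation}\label{eq:jobs}
2+\frac{c_W}{\eps h_W}\le\frac{3c_W}{\eps^2h_W}
\end{equation}
runs of consecutive vertices, each of length at most $\eps h_W$ in $G^*$. We call them the \emph{jobs} of $W$.

Suppose that robot $i$ pays a positive part of $c_W$. Then one of its steps has an end $z$ within distance $\eps^2(1+\eps)h_W\le\eps h_W$ of some vertex of $W$, and hence within $2\eps h_W$ of all of them. In particular, $|h(z)-h_W|\le2\eps h_W$, so~\eqref{eq:scale} gives $h_W\le3u_iD$.

Let $z'$ be the first vertex of a window of robot $i$ that contains $z$. From
\[
d(z,z')\le\eps h(z')\le\eps\big(h(z)+d(z,z')\big)
\]
we get $d(z,z')\le2\eps h_W$. Thus every vertex $w$ of $W$ has $d(w,z')\le4\eps h_W$, and $d^*(w,z')\le5\eps h_W$ by~\eqref{eq:additive}. Robot $i$ can therefore perform any job of $W$ by a round trip from $z'$ of length at most $11\eps h_W$. We take $11\eps h_W$ as the size of the job. It is at most $33\eps u_iD$.

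\emph{Assigning the jobs.} Let $\pi(W,i)$ be the payment of robot $i$ for the steps of $W$. Assign to robot $i$ a fraction $\pi(W,i)/c_W$ of each job of $W$. These fractions add up to one. By~\eqref{eq:jobs}, the fractional load of robot $i$ is at most
\[
\sum_{W\text{ expensive}}\frac{\pi(W,i)}{c_W}\cdot\frac{3c_W}{\eps^2h_W}\cdot11\eps h_W\le\frac{33}{\eps}\sum_W\pi(W,i)\le33\eps u_iD.
\]
By Property~\ref{prp:round}, each job can be given entirely to a robot that pays for its window, so that robot $i$ has load at most $66\eps u_iD$. After the round trips are inserted, all targets are visited, and the tour of robot $i$ has length at most $u_i(\opt+72\eps D)$.
\end{proof}

It remains to make the tolls affordable. Let $\nu_i(v)$ be the number of steps of robot $i$ that have $v$ as an end. Extend $\nu_i$ additively to sets, and put $\nu=\sum_i\nu_i$. Then $\nu_i(V)\le2u_iD$.

We charge the boundary of a module to two accounts. The work inside the module is charged only once, so it can bear a rate of order $\beta$. The work around the module can be charged $O(\ell^2)$ times, so it must bear a much lower rate. The next lemma says that some radius is always paid for by the two accounts together.

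\begin{lemma}\label{lem:radius}
For every zone $Y$ and every nonnegative nondecreasing function $f$, there is an integer $a$ with $\rho_Y\le a<\Delta_Y$ and
\[
a\,\big(f(a+1)-f(a)\big)\le\beta\big(f(a)+f(\Delta_Y)/\ell^2\big).
\]
\end{lemma}
\begin{proof}
Put $g(a)=f(a)+f(\Delta_Y)/\ell^2$. If the claim fails, then for all $a$ in the range
\[
g(a+1)>\Big(1+\frac\beta a\Big)g(a)\ge\Big(\frac{a+1}{a}\Big)^{\beta}g(a).
\]
Chaining these inequalities gives
\[
g(\Delta_Y)>(\eta/\theta)^\beta g(\rho_Y)\ge(1+\ell^2)f(\Delta_Y)/\ell^2=g(\Delta_Y),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We first choose the radii, from the top region downward. Consider the creation of a module $M$ of a region $R$ for a zone $Y$. Let $Q=P(R)\cap Y$, and let $R'$ be the set of vertices of $R$ not yet in a module. Choose the radius $a$ by applying Lemma~\ref{lem:radius} to $f(r)=\nu(R'\cap B(Q,r))$. Call $C_M=R\cap B(Q,\Delta_Y)$ the \emph{collar} of $M$. Then $M\subseteq C_M$, $f(a)=\nu(M)$, and $f(\Delta_Y)\le\nu(C_M)$. The resulting modules do not depend on the embeddings.

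Next we choose the indices. At most $\nu(M)/2$ steps have both ends in $M$. For each $j$, the sum over these steps $xy$ of the nonnegative quantities $d_{H_j}(\varphi_j(x),\varphi_j(y))-1$ has expectation at most $\beta\nu(M)/2$. By Markov's inequality, it is at most $\beta\nu(M)$ with probability at least $1/2$. Hence, except with probability $N2^{-(\ell+1)}\le1/2$, every nonempty module has such an index $j$, and we choose it.

We now bound the tolls. Given a step, let $R$ be the deepest region that contains both its ends. The ends are adjacent, so at least one of them lies in a module of $R$. The first module $M$ of $R$ that contains an end \emph{owns} the step. With the notation above, both ends lie in $R'$, and there are two cases.
\begin{itemize}
\item Both ends are in $M$. These steps have total toll at most $\beta\nu(M)$.
\item One end $x$ is in $M$ and the other end $y$ is in $R'\setminus M$. Then $d(x,Q)=a$ and $d(y,Q)=a+1$, so there are at most $f(a+1)-f(a)$ such steps. The doorway of the vertex of $Q$ closest to $x$ gives $d^*(x,y)\le2a+1$, so each of them has toll at most $2a$.
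\end{itemize}
By the choice of $a$, the steps owned by $M$ have total toll at most $\sum_ib(M,i)$, where
\[
b(M,i)=3\beta\,\nu_i(M)+2\beta\,\nu_i(C_M)/\ell^2.
\]
Divide each of these tolls among the robots in proportion to $b(M,i)$.

A robot with $b(M,i)>0$ has a step with an end in $C_M$. By Lemma~\ref{lem:zones}(i), it is near every step owned by $M$. Moreover, each vertex lies in one module. It lies in at most $\ell$ regions, and hence in at most $3\ell^2$ collars by Lemma~\ref{lem:zones}(ii). So robot $i$ pays at most
\[
\sum_Mb(M,i)\le(3\beta+6\beta)\,\nu_i(V)\le18\beta u_iD=\eps^2u_iD.
\]
The tolls are affordable, and Lemma~\ref{lem:rebalance} applies.
\end{proof}

\subsection{Algorithm for Modular Solutions}\label{sec:algorithm}

The modular graph of Theorem~\ref{thm:structure} depends on an optimal solution, and there may be exponentially many modular graphs. In this section, we search all of them together and prove the following theorem.

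\begin{theorem}\label{thm:normal}
For a normal instance, a solution of makespan at most $\opt+80\eps D$ can be found, with probability at least $1/2$, in time $\exp\big(\kappa^{3/2}\ell^{O(1/\eps^2)}\big)$.
\end{theorem}

We start with a single modular graph $G^*$ and a \emph{deadline} $X\le2D$. Let $\tau=K\ell+\ell^{O(1)}$ bound the depths of the elimination trees of Lemma~\ref{lem:host}. An optimal tour can be taken to consist of at most $N$ shortest paths. So there is an $L=N^{O(1)}$ such that every modular graph has an optimal solution with at most $L-m$ edge traversals. Put
\[
\gamma=\frac{\eps}{2(1+\tau\lceil\log_2L\rceil)}.
\]
The \emph{labels} are the numbers $(\eps D/L)(1+\gamma)^k$, for integers $k\ge0$, that do not exceed $2\sigma D$. \emph{Rounding} replaces a number by the least label that is at least as large, and is not allowed if there is none. The \emph{class} of robot $i$ is the largest power of $1+\eps$ not exceeding $u_i$.

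A \emph{piece} is a walk with a label that is at least its length. It may be \emph{marked} by one robot whose depot it visits. Its \emph{type} consists of its first vertex, its last vertex, its label, and the class of the marking robot, if any. A \emph{profile} assigns a count between $0$ and $L$ to each type.

\begin{myalg}\label{alg:table}
Process the elimination tree from the leaves upward. The \emph{table} of a vertex $v$ is the set of all profiles that can be produced as follows.
\begin{enumerate}[label=(\alph*)]
\item Add up one profile from the table of each child of $v$.
\item Add any number of pieces that consist of one edge between $v$ and a proper ancestor, in either direction. For any subset of the robots with depot $v$, add one piece of length zero at $v$ marked by each of them. Label all these pieces by their rounded lengths.
\item If $v$ is a target, require that some piece has $v$ as an end.
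\item Any number of times, join a piece that ends at $v$ to another that starts at $v$, provided that at most one of them is marked. The new piece inherits the mark, and its label is the rounded sum of the two labels.
\item Remove any marked pieces that start and end at $v$ and whose label is at most $X$ times their class. Each becomes the tour of its robot.
\item Require that no remaining piece has $v$ as an end.
\end{enumerate}
\end{myalg}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:table} runs in time $\exp(\tau^3\ell^{O(1)})$. If the table of the root is nonempty, it yields a solution in $G^*$ of makespan at most $X$. The table is nonempty if $X\ge(1+\eps)^2(\opt^*+\eps D)$, where $\opt^*$ is the optimal makespan in $G^*$.
\end{lemma}
\begin{proof}
All the pieces handled at $v$ have their ends among $v$ and its ancestors. There are $\tau\ell^{O(1)}$ labels and $O(\ell/\eps)$ classes. So there are $\tau^3\ell^{O(1)}$ relevant types and $\exp(\tau^3\ell^{O(1)})$ profiles. Each step depends only on the counts. Adding children and performing joins one at a time, we compute the table in time polynomial in $N$ and in the number of profiles.

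By induction, each profile in the table of $v$ is realized by pieces and finished tours that together visit all the targets in the subtree of $v$. Only robots with depots in this subtree are used, each at most once, and every finished tour has duration at most $X$. No piece survives at the root, so tracing back the computation gives a solution. Unused robots stay at their depots.

For the last claim, take an optimal solution with at most $L-m$ edge traversals. View each tour as a cyclic sequence of \emph{elementary} pieces: its edges, and one marked piece of length zero at the depot. Cyclically consecutive elementary pieces meet at a \emph{junction}, which is located at a vertex. Introduce each edge at its lower end in the elimination tree, and each marked piece at its depot.

When $v$ is processed, the two sides of every junction at $v$ are present. In particular, the requirement in (c) holds. These junctions link the current pieces into chains and cycles. Join each chain in a balanced binary order. A cycle is a whole tour: omit one of its junctions, join the rest in the same way, and remove the result in (e). After this, the requirement in (f) holds.

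It remains to check the labels. An elementary piece of length $x$ has label at most $(1+\gamma)(x+\eps D/L)$. It takes part in at most $\lceil\log_2L\rceil$ joins at each of at most $\tau$ vertices. Hence the final label of the tour of robot $i$ is at most
\[
(1+\gamma)^{1+\tau\lceil\log_2L\rceil}(u_i\opt^*+\eps D)\le(1+\eps)\,u_i(\opt^*+\eps D)\le\frac{u_i}{1+\eps}\,X.
\]
This is at most $X$ times the class of the robot, and at most $2\sigma D$. So all the roundings and removals are allowed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Define a recursive procedure whose input is a region $R$ together with the doorways of its ancestor regions. It tries every choice of radii and indices for the modules of $R$. For each choice, it calls itself on the child regions, and it runs Algorithm~\ref{alg:table} on the copies made for the modules of $R$ and then on the chain of doorways of $R$. It returns the union, over all the choices, of the tables of the top doorway of $R$.

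A profile in this table mentions only doorways of ancestor regions. The edges from those doorways to $R$ do not depend on the choices made within $R$, and choices made in different child regions can be combined freely. By induction, the table returned for $V$ is therefore the union of the root tables of all modular graphs.

Each call has $N^{O(K)}$ choices and the recursion has depth at most $\ell$, so there are $N^{O(K\ell)}$ calls. The values of $\tau$ and $L$ can be obtained by listing these calls beforehand, without knowing $\kappa$. Since $\tau=\sqrt\kappa\,\ell^{O(1/\eps^2)}$, Lemma~\ref{lem:dp} gives the stated running time.

Run the procedure for each multiple $X\le2D$ of $\eps D$, and keep the smallest deadline that succeeds. By Theorem~\ref{thm:structure} and Lemma~\ref{lem:dp}, with probability at least $1/2$ it is at most
\[
(1+\eps)^2(\opt+73\eps D)+\eps D\le\opt+80\eps D\le2D.
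\]
Finally, list the vertices of $V$ along each tour and join them by shortest paths of $G$. By~\eqref{eq:additive}, no tour becomes longer.
\end{proof}

\section{Approximation}\label{sec:approximation}

We now remove the assumption that the instance is normal. The running times below omit a factor polynomial in the length of the input.

\begin{theorem}\label{thm:main}
Fix an apex graph $A$ and $0<\eps<1$. There is a randomized algorithm for the mTSP on $A$-minor-free environments that returns, with probability at least $1/2$, a solution of makespan at most $(1+\eps)\opt$. For any number of robots, with speeds in $[1,\sigma]$ and spread $\kappa$, it runs in time
\[
\exp\Big(\kappa^{3/2}\,(\log(n\sigma))^{O(1/\eps^2)}\Big).
\]
\end{theorem}
\begin{proof}
It suffices to obtain a factor $1+O(\eps)$ for $\eps\le1/400$. By enlarging $A$ to another apex graph, we may assume that it has minimum degree at least $3$. Subdividing edges then preserves $A$-minor-freeness. Only the $n$ fastest robots of each depot are needed, so we assume $m\le n^2$.

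Suppose first that a value $D\ge\opt$ is known. Delete the edges longer than $\sigma D$. They lie neither on optimal tours nor on shortest paths from the depots to the set $Z$ that defines $\kappa$. Put $\lambda=\eps D/(n^2\sigma)$, and replace each remaining edge of length $x$ by a path of $\lceil x/\lambda\rceil$ unit edges.

Optimal tours can be taken to have at most $n^2$ edges each, so the new optimum is at most $\opt/\lambda+n^2$. The same bound holds for the distance from any depot to $Z$. Put $D'=D/\lambda+n^2$ and $N=\lceil3n^4\sigma^2/\eps\rceil$. We have $D'\ge n\sigma$, while $1/\theta$ is polylogarithmic in $n\sigma$. Hence $\theta D'\ge2$, unless $n\sigma$ is bounded by a constant depending on $\eps$, in which case we use exhaustive search.

Every component that contains a target is now a normal instance with parameters $D'$ and $N$. Apply Theorem~\ref{thm:normal} to each of them. If all the calls succeed, we obtain a solution of the original instance of makespan at most
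\[
\lambda\big(\opt/\lambda+n^2+80\eps D'\big)\le\opt+82\eps D.
\]

To find a suitable $D$, start with twice the total edge length, which is at least $\opt$. Run the above procedure, and halve $D$ and repeat as long as it returns a makespan of at most $D/2$. This preserves $D\ge\opt$, and the number of iterations is polynomial in the length of the input. Repeating each call polynomially many times and keeping the best answer makes all the calls succeed with probability at least $1/2$. In the last iteration we then have $D/2<\opt+82\eps D$, so $D<4\opt$. The last solution has makespan at most $(1+328\eps)\opt$.
\end{proof}

\begin{corollary}\label{cor:scheme}
On environments that exclude a fixed apex graph as a minor, and for each fixed $\eps>0$, the mTSP has a randomized quasi-polynomial $(1+\eps)$-approximation algorithm for any number of robots in each of the following cases:
\begin{enumerate}[label=(\roman*)]
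\item the robots have a common depot and arbitrary speeds, in which case the time is $\exp((\log n)^{O(1/\eps^2)})$;
\item the robots are identical and the spread is $(\log n)^{O(1)}$.
\end{enumerate}
This applies to planar graphs and, for fixed $q$ and $t$, to the environments of Lemma~\ref{lem:buildings}.
\end{corollary}
\begin{proof}
Case (ii) is immediate. In case (i), discard the robots whose speed is less than $\eps/n$ times the largest speed. The fastest robot can make a round trip to any target visited by a discarded robot in time at most $\eps\opt/n$. So the optimum grows by a factor of at most $1+\eps$. After rescaling the speeds, Theorem~\ref{thm:main} applies with $\sigma\le n/\eps$ and $\kappa=1$.
\end{proof}

For planar modules, the factor $\frac32(1+\frac\delta2)$ of~\cite{SRA} thus becomes $1+\eps$ for every value of $\delta$, at the price of a much larger running time. Unlike~\cite{SRA}, we do not allow an arbitrary metric inside a module. Some restriction is unavoidable, since one such module already contains the metric TSP.

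\section{Limits to Approximation}\label{sec:limits}

Theorem~\ref{thm:main} is quasi-polynomial when an apex graph is excluded and the spread is small. We show that neither condition can be dropped.

\begin{theorem}\label{thm:hard}
For identical robots, it is NP-hard to distinguish $\opt\le4$ from $\opt\ge5$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $G$ is an apex graph with unit lengths, $T=V$, and there is a common depot;
\item $G$ is planar and the depots are arbitrary.
\end{enumerate}
\end{theorem}
\begin{proof}
All lengths below are integers, so it suffices to show that deciding $\opt\le4$ is NP-hard.

(i) It is NP-complete to decide whether the vertices of a planar graph $F$ with $3m$ vertices can be partitioned into connected triples~\cite{DF}. Add a depot adjacent to every vertex of $F$, and place $m$ robots on it. A tour of length at most $4$ visits at most three vertices of $F$, and three given vertices can be visited by such a tour exactly when they form a connected triple. Hence $\opt\le4$ if and only if the partition exists.

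(ii) Satisfiability is NP-complete for formulas with a planar incidence graph in which each variable occurs in three clauses, twice with one sign and once with the other~\cite{Dahlhaus}. Take the incidence graph, put one robot on each variable, and let the clauses be the targets. For each variable, give length $1$ to the two edges of the repeated literal and length $2$ to the third edge. If necessary, connect the components by edges of length $5$, preserving planarity.

A clause that does not contain a variable is at distance at least $3$ from it. So within time $4$ a robot can visit the two clauses of its repeated literal, or the clause of the opposite literal. It can visit no other clause, and it cannot visit clauses of both signs. Hence $\opt\le4$ if and only if the formula is satisfiable.
\end{proof}

\begin{corollary}
Assume that NP-complete problems have no randomized quasi-polynomial algorithms, and let $\mathcal G$ be a minor-closed class of graphs. The single-depot mTSP on $\mathcal G$ has a randomized quasi-polynomial approximation scheme if and only if some apex graph is not in $\mathcal G$.
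\end{corollary}
\begin{proof}
If an apex graph $A$ is not in $\mathcal G$, then all the graphs of $\mathcal G$ are $A$-minor-free and Corollary~\ref{cor:scheme}(i) applies. Otherwise, $\mathcal G$ contains all the instances of Theorem~\ref{thm:hard}(i).
\end{proof}

The bound on the doorways in Lemma~\ref{lem:buildings} also matters. In the first reduction, replace the depot by a star with very short edges, and join each leaf to its own vertex of $F$ by a staircase of unit length. Place the robots at the center, and let the targets be the vertices of $F$. This building has only two planar floors, and the gap is still arbitrarily close to $5/4$.

\section{Conclusions and future work}

We have shown that any team of robots with a common depot can be scheduled within $1+\eps$ of the optimal makespan, in randomized quasi-polynomial time, in planar and apex-minor-free environments. Under a standard complexity assumption, these are all the minor-closed classes in which this is possible.

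Our scheme is not polynomial, and its exponents are too large for practical use. Whether planar graphs admit a polynomial-time scheme remains open. Within our approach, this would require both fewer doorways and a more compact description of the pieces that pass through them. It also remains to determine the best constant factors in the two cases of Theorem~\ref{thm:hard}. Lemma~\ref{lem:rebalance} uses nothing about $G^*$ except~\eqref{eq:additive} and the affordability of the tolls, so it may help with other min-max routing problems as well.

\end{document}
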